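\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\la{\lambda}
\def\ga{\gamma}
\def\si{\sigma}
\def\eps{\varepsilon}
\def\W{\mathscr W}
\def\Y{\mathscr Y}
\def\Rc{\mathscr R}
\def\Mc{\mathscr M_c}
\def\Ms{\mathscr M_\sigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{mainassumptions}{Main Assumptions}[section]
\numberwithin{equation}{section}

\title[Structural controllability of infinite networks]{Structural controllability of infinite transport networks with vertex delays}
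\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{infinite networks, transport equations, vertex delays, structural controllability, Hall condition, Titchmarsh theorem}

\begin{document}

\begin{abstract}
We study transport equations on a countable, locally finite graph, coupled by Kirchhoff conditions with delays and driven by finitely many vertex controls. The velocities, absorption rates and delay measures are fixed and obey uniform bounds, and the distribution weights are free. We assume that every vertex leads to an outlet or to one fixed controlled vertex, as happens in every strongly connected graph. We prove that the network is maximally approximately controllable, in free time, for some choice of weights if and only if every vertex is accessible from a control and a Hall condition holds for the edges of longest memory. The controllable weights then form a dense $G_\delta$ set in the product topology. In particular, Lin's structural controllability theorem extends to infinite locally finite digraphs, and the matching formula for the least number of controls extends to the strongly connected ones. These results hold even for networks in which every sufficiently large finite part is uncontrollable. We apply the criterion to an air traffic model with airborne delays and infinitely many airways.
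\end{abstract}

\maketitle

\section{Introduction}

We are interested in the following flow on the edges $e$ of a directed graph, which may be infinite:
\begin{align*}
\mathsf{(N)}\quad\begin{cases}
\partial_t z_e(t,x)=c_e(x)\partial_x z_e(t,x)+q_e(x)z_e(t,x), & x\in(0,1),\ t>0,\\[2pt]
c_e(1)z_e(t,1)=w_e\,y_{e^-}(t), & t>0,\\[2pt]
y_i(t)=\displaystyle\sum_{e^+=i}\big[c_e(0)z_e(t,0)+L_ez_e(t+\cdot,\cdot)\big]+\sum_{l=1}^N B_{il}u_l(t), & t>0,\\[2pt]
z_e(t,\cdot)=0, & t\le 0.
\end{cases}
\end{align*}
Material moves from the tail $e^-$, placed at $x=1$, to the head $e^+$, placed at $x=0$. Its velocity is $c_e$ and its rate of gain or loss is $q_e$. The flux $y_i$ through a vertex $i$ collects the arrivals, the delayed terms
\[
L_e\varphi=\int_0^1\int_{[-r_e,0]}c_e(x)\varphi(\theta,x)\,d\eta_e(\theta)\,dx,
\]
and the controls $u_1,\dots,u_N$. It is shared among the outgoing edges in proportions $w_e$ that add up to one.

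Networks of this kind were considered by El Gantouh, Hadd and Rhandi \cite{EHR}, who asked how their controllability depends on the graph. They proposed a Kalman-type density condition in $\ell^1$, and discussed structural controllability for a finite air traffic model. In $\mathsf{(N)}$ the controls are shared out together with the flow, as in \cite{EKNS,CFMS}. Controls that enter the edges directly, as in \cite{EHR}, appear in Section \ref{S.5}.

Two edges with the same tail receive proportional fluxes, so the whole state space is in general out of reach. The appropriate notion is the \emph{maximal controllability} of \cite{EKNS,EKKNS}, which asks for all states compatible with the weights. For finite graphs with equal travel times it is decided by a Kalman matrix \cite{EKNS}. For finite graphs with arbitrary travel times and no vertex delays, Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS} derived Hautus criteria for controllability in the whole state space from Yamamoto's realization theory \cite{Ya}. Finite networks with delays are treated in \cite{EH}. For well-posedness we refer to \cite{Do,BKR}.

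Conditions on the graph alone are the subject of structural controllability. By the theorem of Lin \cite{Li}, extended to several inputs in \cite{SP,GS}, a finite zero pattern carries a controllable pair of matrices exactly when it is accessible and has no dilation. See \cite{HHHI} for compartmental systems and \cite{LSB,NV} for the resulting counts of control nodes. There is a version for continuous ensembles that share one finite pattern \cite{Ch}, and Gramians of growing finite networks are studied in \cite{ERPJ}. We know of no earlier necessary and sufficient condition of this type for infinite graphs with finitely many controls, even when the dynamics is given by a matrix.

The main result of this paper, Theorem \ref{main}, is such a condition. Let $T_e$ be the travel time along $e$ plus the length $r_e$ of its delay. Call $e$ \emph{critical} if it maximizes $T_e$ among the edges with the same tail. We assume that the graph is locally finite, that the coefficients obey uniform bounds, and that every vertex leads to an outlet or to one fixed controlled vertex. Then $\mathsf{(N)}$ is maximally approximately controllable, in free time, for some weights if and only if
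\begin{itemize}
\item every vertex can be reached from a control, and
\item every finite set $S$ of vertices has at least $\#S$ suppliers, a supplier being a control that acts on $S$ or the tail of a critical edge ending in $S$.
\end{itemize}
In that case a dense $G_\delta$ set of weights, in the product topology, has this property. The hypothesis on outlets cannot be omitted, but it is not needed if the weights may add up to less than one.

The theorem cannot be obtained by exhausting the graph with controllable finite networks, since these need not exist (Example \ref{ex1}). The matching that comes from the Hall condition may contain rays arriving from infinity, and every truncation cuts them. We first replace each such ray by an additional control. We then remove these controls one at a time, by opening a long path of small gain from a true control to the rays. If none of them could be removed, the adjoint equation would have solutions whose determinant has a longer support than Titchmarsh's theorem allows.

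Three earlier ideas enter the proof. The support estimate is a continuous counterpart of Hosoe's count of the generic dimension of the controllable subspace \cite{Hos}. The use of compactly supported measures and of a Hautus condition on finite pieces follows \cite{Ya,CFMS}. Producing cyclic vectors by Baire category is a standard method in linear dynamics, see \cite{Sh,ZK}.

The paper is organized as follows. Section \ref{S.2} collects the facts on measures that we need. In Section \ref{S.3} we state the assumptions, write $\mathsf{(N)}$ as a convolution equation and introduce its finite subnetworks. Section \ref{S.4} contains the main theorem, its proof, its consequences and three examples. Section \ref{S.5} deals with air traffic. The Appendix proves that almost all weights on our finite subnetworks pass the Hautus test.

\subsection{Notation and terminology}
Let $V$ be a nonempty countable set of \emph{vertices}, $U=\{1,\dots,N\}$ a disjoint set of \emph{controls}, with $N\ge1$, and $\dagger$ one more point, the \emph{sink}. The elements of $V\cup U$ are called \emph{nodes}. The countable set $E$ of edges consists of
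\begin{itemize}
\item \emph{transport edges}, with $e^-\in V$ and $e^+\in V\cup\{\dagger\}$, which carry the functions $z_e$;
\item \emph{control edges}, with $e^-\in U$ and $e^+\in V$, which record where each control acts.
\end{itemize}
Loops and multiple edges are allowed. An edge ending at $\dagger$ is an \emph{outlet}, and there may be none. Every node is assumed to have at least one outgoing edge. Walks are directed, and a \emph{path} is a walk, possibly of length zero, without repeated points.

The set of admissible weights is
\[
\W:=\Big\{w\in[0,1]^E:\ \sum_{e^-=i}w_e=1\ \text{ for all } i\in V\cup U\Big\},
\]
with the topology of pointwise convergence. On probability vectors this topology is that of $\ell^1$, so $\W$ is a countable product of complete metric spaces. The entry $B_{il}$ of the input matrix is the total weight of the edges from $l$ to $i$. Throughout, $1\le p<\infty$, $p'$ is the conjugate exponent, and functions are complex valued.

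\section{Background on compactly supported measures}\label{S.2}

Let $\Mc$ be the convolution algebra of compactly supported complex measures on $\R$. Integrable functions are regarded as measures, and $\hat\nu(\la)=\int e^{-\la t}d\nu(t)$. We put
\[
\deg\nu:=\max\supp\nu,\qquad \deg 0:=-\infty .
\]
For $\si>0$, let $\Ms$ be the Banach algebra of measures on $[0,\infty)$ with $\|\nu\|_\si:=\int e^{-\si t}d|\nu|(t)<\infty$. We shall use the following facts.
\begin{itemize}
\item[\bf(M1)] $\deg(\nu*\nu')=\deg\nu+\deg\nu'$ for $\nu,\nu'\in\Mc$. This is Titchmarsh's theorem \cite[Theorem 4.3.3]{Ho}. In particular, $\Mc$ is an integral domain.
\item[\bf(M2)] A nonzero \emph{function} in $\Mc$ that vanishes on $(-\infty,0)$ has positive degree.
\item[\bf(M3)] If $\nu_n,\nu\in\Mc$, $\nu_n\to\nu$ as distributions and $\deg\nu>t$, then $\deg\nu_n>t$ for large $n$.
\item[\bf(M4)] If $\phi\in\Ms$ and $\hat\phi$ extends to an entire function of the form $\hat\nu/\hat\nu'$, with $\nu,\nu'\in\Mc$ and $\nu'\neq0$, then $\phi\in\Mc$.
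\end{itemize}
Facts (M2) and (M3) are immediate. For (M4), Lindel\"of's theorem says that an entire quotient of functions of exponential type has exponential type \cite[Chapter III]{Ko}. Since $\hat\phi$ is bounded on the line $\operatorname{Re}\la=\si$, the theorems of Phragm\'en--Lindel\"of and Paley--Wiener--Schwartz \cite[Theorem 7.3.1]{Ho} show that $e^{-\si t}\phi$ has compact support.

Determinants of matrices of measures are taken with respect to convolution.

\begin{lemma}\label{degree}
Let $M$ be an $n\times n$ matrix and $\Phi$ an $m\times n$ matrix over $\Mc$, with $m\le n$. Suppose that, for each $i$, the entries in the $i$-th column of $M$ have degree at most $\ell_i$, and those in the $i$-th column of $\Phi*M$ have degree at most $\ell_i+\theta$. Then every $m\times m$ minor $\Delta$ of $\Phi$ satisfies
\[
\deg\Delta+\deg\det M\le m\theta+\sum_{i=1}^n\ell_i .
\]
\end{lemma}

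\begin{proof}
Let $J$ be the set of columns that defines $\Delta$. In the identity matrix, replace the rows indexed by $J$ with the rows of $\Phi$, and call the result $\Psi$. Then $\det\Psi=\pm\Delta$. The matrix $\Psi*M$ consists of the $m$ rows of $\Phi*M$ and of $n-m$ rows of $M$. So each term of its determinant has degree at most $m\theta+\sum_i\ell_i$. Now apply (M1) to $\det\Psi*\det M$.
\end{proof}

\section{The vertex delay system and its finite subnetworks}\label{S.3}

\subsection{The network as a convolution equation}

\begin{mainassumptions}
There is $\ga\ge1$ such that the following hold.
\begin{itemize}
\item[\bf(A1)] For each transport edge, $c_e$ and $q_e$ are real Borel functions on $[0,1]$ with $\ga^{-1}\le c_e\le\ga$ and $|q_e|\le\ga$.
\item[\bf(A2)] Each vertex has finitely many incoming and outgoing edges.
\item[\bf(A3)] For each transport edge, $0\le r_e\le\ga$ and $\eta_e$ is a signed measure on $[-r_e,0]$ of total variation at most $\ga$. If $r_e>0$, then $-r_e\in\supp\eta_e$.
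\end{itemize}
\end{mainassumptions}

The last requirement only says that $r_e$ is the true length of the delay. The case $\eta_e=0$, $r_e=0$ is included. A control may act on infinitely many vertices.

Set $\tau_e(x):=\int_x^1c_e(s)^{-1}ds$ and $\xi_e(x):=\int_x^1q_e(s)c_e(s)^{-1}ds$. Solutions of $\mathsf{(N)}$ are understood along characteristics, that is,
\begin{equation}\label{char}
z_e(t,x)=\frac{w_e}{c_e(1)}\,e^{\xi_e(x)}\,y_{e^-}\big(t-\tau_e(x)\big),
\end{equation}
where $y=0$ for negative times. Let $\kappa_e$ be the image of the measure $c_e(1)^{-1}c_e(x)e^{\xi_e(x)}dx$ under $\tau_e$. It has a density on $[0,\tau_e(0)]$ that lies between two positive constants depending only on $\ga$. Let $\check\eta_e$ be the reflection of $\eta_e$. By \eqref{char}, the bracket in the third line of $\mathsf{(N)}$ equals $w_e\,\mu_e*y_{e^-}$, where
\[
\mu_e:=\frac{c_e(0)}{c_e(1)}\,e^{\xi_e(0)}\,\delta_{\tau_e(0)}+\check\eta_e*\kappa_e .
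\]
The second term has a density bounded uniformly in $e$, so it cannot cancel the atom. Together with (M1) and (A3), this gives
\begin{equation}\label{Te}
\supp\mu_e\subset[0,\infty),\qquad \deg\mu_e=T_e:=\tau_e(0)+r_e\in[T_-,T_+],
\end{equation}
with $T_-:=\ga^{-1}$ and $T_+:=2\ga$. The same bounds allow us to fix $\si>0$ such that
\begin{equation}\label{half}
\|\mu_e\|_\si\le\tfrac12\qquad\text{for every transport edge } e.
\end{equation}

For a control edge we set $\mu_e:=\delta_0$ and $T_e:=0$, and for $l\in U$ we set $y_l:=u_l$. Then $\mathsf{(N)}$ becomes
\begin{equation}\label{conv}
y_j=\sum_{e^+=j}w_e\,\mu_e*y_{e^-}\qquad(j\in V),
\end{equation}
where the sum now runs over edges of both kinds. We abbreviate this as $y=A*y+Bu$. Equivalently, $M*\binom yu=0$, where
\begin{equation}\label{M}
M_{ji}:=\mathbf 1_{\{i=j\}}\delta_0-\sum_{e^-=i,\ e^+=j}w_e\mu_e\qquad(j\in V,\ i\in V\cup U).
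\end{equation}

For a node $i$ let $T_i:=\max\{T_e:e^-=i\}$. An edge is \emph{critical} if $T_e=T_{e^-}$. All control edges are critical. The \emph{state} at time $t$ is the family $y^t$ given by $y^t_i(s):=y_i(t-s)$ for $0<s<T_i$, regarded as an element of
\[
\Y:=\Big\{f=(f_i)_{i\in V}:\ f_i\in L^p(0,T_i),\ \ \|f\|:=\sum_{i\in V}\|f_i\|_p<\infty\Big\}.
\]

\begin{lemma}\label{wp}
Let {\rm(A1)} to {\rm(A3)} hold. For $w\in\W$ and $u\in L^p_{loc}([0,\infty),\C^N)$, equation \eqref{conv} has a unique solution with $\sum_{i\in V}\|y_i\|_{L^p(0,t)}<\infty$ for all $t$. For fixed $u$ and $t$, the map $w\mapsto y^t$ is continuous from $\W$ to $\Y$.
\end{lemma}

\begin{proof}
Use the norm $\sum_i\|e^{-\si\cdot}y_i\|_{L^p(0,t)}$. By \eqref{half} and the definition of $\W$, the operator $y\mapsto A*y$ has norm at most $\frac12$. So $y=\sum_{n\ge0}A^{*n}*Bu$, with convergence uniform in $w$. The columns of $B$ depend continuously on $w$ in $\ell^1$, and $A$ depends strongly continuously on $w$ by dominated convergence.
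\end{proof}

We denote by $\Rc(w)$ the set of all states $y^t$, for $t>0$ and $u\in L^p_{loc}$. It is a linear subspace of $\Y$, because controls can be postponed.

\subsection{Blocks and adjoint states}
Our only global hypothesis on the graph is the following.
\begin{itemize}
\item[\bf(R)] There is a control edge $e_*$, with head $v_*$, such that from every vertex there is a path to $v_*$ or to $\dagger$.
\end{itemize}
It holds, for every placement of the controls, if the graph on $V$ is strongly connected or if every vertex leads to an outlet. When (R) is assumed, we fix $e_*$.

\begin{definition}
A \emph{block} is a pair $F=(V_F,E_F)$ of finite sets $V_F\subset V$ and $E_F\subset E$ such that
\begin{itemize}
\item[(i)] the edges of $E_F$ have their tails in $V_F\cup U$ and their heads in $V_F\cup\{\dagger\}$;
\item[(ii)] $e_*\in E_F$, and each node of $V_F\cup U$ is the tail of an edge of $E_F$;
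\item[(iii)] within $F$, each vertex can be reached from a control and leads to $v_*$ or to $\dagger$.
\end{itemize}
\end{definition}

\begin{remark}\label{ear}
If we add to a block the vertices and edges of a finite walk from $V_F\cup U$ to $V_F\cup\{\dagger\}$, we get a block. Suppose that (R) holds and that every vertex can be reached from a control. Then every edge lies on a walk from a control to $v_*$ or to $\dagger$. The union of $e_*$ and of one such walk through an outgoing edge of each node of $U\cup\{v_*\}$ is a block. Hence every finite set of vertices and edges is contained in a block.
\end{remark}

Let $\W(F)$ be the polytope of nonnegative weights on $E_F$ that add up to one at each node of $V_F\cup U$. ``Almost every'' refers to Lebesgue measure on its affine hull. Let $\Y_F\subset\Y$ be the space of states supported in $V_F$. For $w\in\W(F)$, the symbols $A$, $B$ and $M$ denote the finite matrices built from $E_F$.

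For $P\subset V_F$ we consider the block with one additional control $v_j$ at each $j\in P$:
\[
y=A*y+Bu+v,\qquad v_j=0\ \text{ for } j\notin P .
\]
Its reachable space is denoted by $\Rc_P(F,w)\subset\Y_F$. As in Lemma \ref{wp}, the condition $\dist(f,\Rc_P(F,w))<\eps$ is open in $w$. If $\tilde w\in\W$ extends $w\in\W(F)$, then $\tilde w$ vanishes on all other edges leaving $V_F\cup U$, and therefore
\begin{equation}\label{extend}
\Rc(\tilde w)=\Rc_\emptyset(F,w).
\end{equation}

An element of the dual of $\Y_F$ is a row $g=(g_i)_{i\in V_F}$ with $g_i\in L^{p'}(0,T_i)$. We extend each $g_i$ by zero. By \eqref{half}, the matrix $I-A$ is invertible over $\Ms$. The \emph{adjoint state} of $g$ is the row of functions $\phi:=g*(I-A)^{-1}$. With $\phi_\dagger:=0$, it is the unique solution in $\Ms$ of
\begin{equation}\label{adjoint}
\phi_i=g_i+\sum_{e\in E_F,\ e^-=i}w_e\,\mu_e*\phi_{e^+}\qquad(i\in V_F).
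\end{equation}
Since $\langle g,y^t\rangle=(g*y)(t)=\big(\phi*(Bu+v)\big)(t)$, we have
\begin{equation}\label{dual}
g\perp\Rc_P(F,w)\quad\Longleftrightarrow\quad \phi B=0\ \text{ and }\ \phi_j=0\ \text{ for all } j\in P .
\end{equation}
In that case $\phi*M=g$, where we put $g_l:=0$ for $l\in U$.

We call $w\in\W(F)$ \emph{regular} if $\hat M(\la)$ has rank $\#V_F$ for every $\la\in\C$. The next lemma is proved in the Appendix.

\begin{lemma}\label{hautus}
For every block $F$, almost every $w\in\W(F)$ is regular.
\end{lemma}

\begin{lemma}\label{compact}
If $w\in\W(F)$ is regular and $g\perp\Rc_\emptyset(F,w)$, then the adjoint state of $g$ has compact support.
\end{lemma}

\begin{proof}
Let $M_Q$ be the submatrix of $M$ formed by a set $Q$ of $\#V_F$ columns. From $\phi*M=g$ we get $\phi*\det M_Q=g_Q*\adj M_Q$, and the right side has entries in $\Mc$. So $\hat\phi$ extends meromorphically to $\C$, and it has no pole where $\det\hat M_Q(\la)\ne0$. By regularity, each $\la$ admits such a $Q$. Thus $\hat\phi$ is entire and (M4) applies.
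\end{proof}

\begin{lemma}\label{generic}
Let $\Delta(w)$ be a minor of $M$ and let $w^0\in\W(F)$. Then $\deg\Delta(w)\ge\deg\Delta(w^0)$ for almost every $w\in\W(F)$.
\end{lemma}

\begin{proof}
For each rational $t<\deg\Delta(w^0)$, choose a test function $\chi$ supported in $(t,\infty)$ with $\langle\Delta(w^0),\chi\rangle\neq0$. The function $w\mapsto\langle\Delta(w),\chi\rangle$ is a polynomial that does not vanish identically on $\W(F)$. So it is nonzero almost everywhere.
\end{proof}

\section{A structural controllability criterion}\label{S.4}

\begin{definition}
The system $\mathsf{(N)}$ with weights $w$ is \emph{maximally approximately controllable} if $\Rc(w)$ is dense in $\Y$.
\end{definition}

\begin{remark}
Formula \eqref{char} expresses the densities $z_e(t,\cdot)$ and their histories on $[-r_e,0]$ in terms of $y^t$. This map is bounded for the sum over $e$ of the $L^p$ norms. Its range consists of the configurations that are compatible with the weights and with the transport equation. Under maximal approximate controllability, all of them can be approximated by reachable ones. For a finite graph with positive weights, equal travel times and no delays, this is the notion of \cite{EKNS}.
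\end{remark}

For $S\subset V$, let $\Gamma(S)\subset V\cup U$ be the set of tails of the critical edges whose head lies in $S$. Consider the following conditions.
\begin{itemize}
\item[\bf(C1)] Every vertex is the end of a path that starts at a control.
\item[\bf(C2)] $\#\Gamma(S)\ge\#S$ for every finite set $S\subset V$.
\end{itemize}
Our main result is the following.

\begin{theorem}\label{main}
Let {\rm(A1)} to {\rm(A3)} and {\rm(R)} be satisfied. The following assertions are equivalent.
\begin{itemize}
\item[\rm(i)] The system $\mathsf{(N)}$ is maximally approximately controllable for some $w\in\W$.
\item[\rm(ii)] The weights with this property form a dense $G_\delta$ subset of $\W$.
\item[\rm(iii)] Conditions {\rm(C1)} and {\rm(C2)} hold.
\end{itemize}
\end{theorem}

The weights that are positive on every edge also form a dense $G_\delta$ set, so in (i) one may require $w_e>0$ for all $e$. In the rest of this section (A1) to (A3) are in force.

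\subsection{Necessity}
This part does not use (R).

\begin{proposition}\label{nec}
If $\Rc(w)$ is dense in $\Y$ for some $w\in\W$, then {\rm(C1)} and {\rm(C2)} hold.
\end{proposition}

\begin{proof}
If $j$ cannot be reached from a control, the series in Lemma \ref{wp} gives $y_j=0$. This proves (C1).

Suppose that $\#\Gamma(S)<\#S$ for a finite set $S$. Since $\Mc$ is an integral domain, the system
\[
\sum_{j\in S}\psi_j*M_{ji}=0\qquad(i\in\Gamma(S))
\]
has a nonzero solution $\psi$ over $\Mc$. After convolution with a test function, we may take $\psi$ smooth. By (A2), there is $\eps\in(0,T_-]$ such that $T_e+\eps\le T_{e^-}$ for every noncritical edge $e$ with head in $S$. Translate $\psi$ so that $\max_j\deg\psi_j=\eps$, and put
\[
\phi:=\psi\mathbf 1_{[0,\infty)}\ne0,\qquad g_i:=\sum_{j\in S}\phi_j*M_{ji}\quad(i\in V\cup U).
\]
The $g_i$ are bounded functions supported in $[0,\infty)$, and only finitely many are nonzero.

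We claim that $\deg g_i\le T_i$ for every $i$. For $i\in\Gamma(S)$ this follows from $g_i=\sum_j(\phi_j-\psi_j)*M_{ji}$ and $\deg(\phi_j-\psi_j)\le0$. For $i\notin\Gamma(S)$, no edge from $i$ to $S$ is critical, and the claim follows from the choice of $\eps$.

In particular $g_l=0$ for $l\in U$, by (M2). So $g$ is a bounded functional on $\Y$, and
\[
\langle g,y^t\rangle=\Big(\phi*M*\tbinom yu\Big)(t)=0
\]
for every reachable state. Finally $g\neq0$, because the submatrix $(M_{ji})_{j,i\in S}$ is invertible over $\Ms$ by \eqref{half}. Hence $\Rc(w)$ is not dense.
\end{proof}

\subsection{Blocks with additional controls}
Until the end of the proof of Theorem \ref{main}, we assume (R), (C1) and (C2).

\begin{definition}
Let $F$ be a block. A set $P\subset V_F$ is a \emph{set of ports} for $F$ if there are pairwise disjoint infinite paths
\[
\cdots\to x^j_3\to x^j_2\to x^j_1\to j\qquad(j\in P),
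\]
made of critical edges, with all $x^j_n\in V\setminus V_F$. We call these paths \emph{rays}, and the $x^j_n$ \emph{ray vertices}.
\end{definition}

\begin{proposition}\label{start}
Every block $F_0$ is contained in a block $F$ that has a set of ports $P$ such that $\Rc_P(F,w)$ is dense in $\Y_F$ for almost every $w\in\W(F)$.
\end{proposition}

\begin{proof}
The sets $\Gamma(\{j\})$ are finite by (A2). By M.~Hall's theorem \cite{Ha}, a family of finite sets has distinct representatives as soon as any $k$ of them together contain at least $k$ elements. So (C2) provides, for each $j\in V$, a critical edge $\mathsf m(j)$ with head $j$ such that the map $\beta(j):=\mathsf m(j)^-$ is injective.

For $j\in V_{F_0}$, follow $\beta(j),\beta^2(j),\dots$ until the first term that lies in $V_{F_0}\cup U$, or forever if there is no such term. The terms that precede the stopping point are all distinct, also for different $j$. Indeed, if $\beta^a(j)=\beta^b(k)$ are two such terms with $a\le b$, then $\beta^{b-a}(k)=j\in V_{F_0}$, which forces $a=b$ and $j=k$.

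Add the finite chains, with their edges $\mathsf m(\cdot)$, to $F_0$. By Remark \ref{ear} the result is a block $F$. The vertices of $F_0$ whose chains are infinite form a set of ports $P$ for $F$. Moreover, $\mathsf m(j)\in E_F$ for every $j\in V_F\setminus P$.

If $P=V_F$, the density follows at once from \eqref{dual}. Otherwise let $M'$ be the square submatrix of $M$ with rows $V_F\setminus P$ and columns $Q:=\beta(V_F\setminus P)$. Choose $w^0\in\W(F)$ equal to one on the edges $\mathsf m(j)$, $j\in V_F\setminus P$. The column $i=\beta(j)$ of $M'(w^0)$ is the sum of $-\mu_{\mathsf m(j)}$ in row $j$ and, if $i\in V_F\setminus P$, of $\delta_0$ in row $i$. Expand the determinant by multilinearity. One term is, up to sign, the convolution of all the $\mu_{\mathsf m(j)}$. It has degree $\sum_{i\in Q}T_i$, because these edges are critical. Every other term omits a factor of positive degree. By Lemmas \ref{hautus} and \ref{generic}, almost every $w$ is therefore regular and satisfies
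\[
\deg\det M'(w)\ge\sum_{i\in Q}T_i .
\]

Fix such a $w$ and let $g\perp\Rc_P(F,w)$. Its adjoint state $\phi$ has compact support by Lemma \ref{compact}, and it vanishes on $P$. So the row $\phi':=(\phi_j)_{j\in V_F\setminus P}$ satisfies $\phi'*M'=g_Q$. Lemma \ref{degree}, with $m=1$, $\theta=0$ and $\ell_i=T_i$, gives $\deg\phi_j\le0$ for all $j$. By (M2), $\phi=0$, and hence $g=0$.
\end{proof}

\subsection{Removing an additional control}

\begin{lemma}\label{path}
Let $\cdots\to x_2\to x_1$ be an infinite path in $V$ and let $k\ge2$. There is a path that starts at a control, ends at one of the $x_n$, and contains at least $k$ of the $x_n$.
\end{lemma}

\begin{proof}
By (C1) there is a path from a control to $x_{k^2}$. Suppose that it contains fewer than $k$ of the vertices $x_1,\dots,x_{k^2}$. Their indices divide $(0,k^2]$ into fewer than $k$ intervals, so one of these, say $(a,b]$, has length greater than $k$. Follow the path up to $x_b$ and continue through $x_{b-1},\dots,x_{a+1}$. These last vertices are not on the original path, so the result is a path with the required properties.
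\end{proof}

The following proposition is the central step of the proof.

\begin{proposition}\label{remove}
Let $F$ be a block with a nonempty set of ports $P$. Let $w\in\W(F)$, $f\in\Y_F$ and $\eps>0$ satisfy
\begin{equation}\label{hyp}
\dist\big(f,\Rc_P(F,w)\big)<\eps .
\end{equation}
For every $\delta>0$ there are a block $F'\supset F$, a set of ports $P'$ for $F'$ with $\#P'=\#P-1$, and weights $w'\in\W(F')$ such that
\[
\dist\big(f,\Rc_{P'}(F',w')\big)<\eps,\qquad |w'_e-w_e|<\delta\quad(e\in E_F).
\]
\end{proposition}

\begin{proof}
Condition \eqref{hyp} is open, so by Lemma \ref{hautus} we may assume that $w$ is regular. For a finite path $\pi$ we write $T(\pi):=\sum_{e\in\pi}T_e$.

\emph{Step 1: the larger block.} Fix an integer $k$ with
\begin{equation}\label{k}
(k-1)T_-\ge2T_+\,\#V_F .
\end{equation}
By Lemma \ref{path}, there is a path $\pi=(i_0,i_1,\dots,i_s)$ that starts at a control $i_0$, ends at a ray vertex and contains at least $k$ ray vertices. It may cross $F$ and the various rays in any manner.

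For $j\in P$, let $j'$ be the vertex $x^j_n$ of largest index that lies on $\pi$, and let $j'=j$ if there is none. Let $\rho_j$ be the part of the ray from $j'$ to $j$. Let $F'$ be the union of $F$, $\pi$ and the $\rho_j$. By Remark \ref{ear}, $F'$ is a block. The remaining parts of the rays show that $\tilde P:=\{j':j\in P\}$ is a set of ports for $F'$, and so is each of its subsets.

Define $w^\infty\in\W(F')$ as follows.
\begin{itemize}
\item At the nodes of $V_F\cup U$ it equals $w$, and so vanishes on the new edges.
\item At a ray vertex it gives weight one to the outgoing edge of the ray.
\item At any other new vertex it gives weight one to the outgoing edge of $\pi$.
\end{itemize}

\emph{Step 2: a minor of large degree.} From now on $M$ is the matrix of $F'$. Let $M_Q$ be its square submatrix with columns $Q:=(V_{F'}\setminus\{i_s\})\cup\{i_0\}$.

Take any element of $\W(F')$ that equals one on all edges of $\pi$. For these weights, the columns $i_0,\dots,i_{s-1}$ vanish outside the rows $i_1,\dots,i_s$. In those rows they form a triangular matrix with diagonal entries $-\mu_e$, $e\in\pi$. The complementary diagonal block of $M_Q$ is a principal submatrix of $I-A$. It is invertible over $\Ms$, so its determinant is nonzero and has degree at least $0$. Hence $\deg\det M_Q\ge T(\pi)$ for these weights.

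By Lemmas \ref{hautus} and \ref{generic}, there are regular weights $w^n\in\W(F')$ with
\begin{equation}\label{low}
w^n\to w^\infty,\qquad \deg\det M_Q(w^n)\ge T(\pi).
\end{equation}
We shall show that the proposition holds with $w'=w^n$ and $P'=\tilde P\setminus\{j'\}$, for some $j\in P$ and some large $n$. Suppose that it does not. Then, for all large $n$ and every $j\in P$, the Hahn--Banach theorem gives a functional $g^{j,n}$ on $\Y_{F'}$ with
\[
\|g^{j,n}\|\le1,\qquad\langle g^{j,n},f\rangle\ge\eps,\qquad g^{j,n}\perp\Rc_{\tilde P\setminus\{j'\}}(F',w^n).
\]
Its adjoint state $\phi^{j,n}$ has compact support by Lemma \ref{compact}. By \eqref{dual},
\begin{equation}\label{diag}
\phi^{j,n}B(w^n)=0,\qquad\phi^{j,n}_{i'}=0\quad(i\in P,\ i\ne j).
\end{equation}

\emph{Step 3: the adjoint states have long supports.} We claim that, along a subsequence,
\begin{equation}\label{long}
\deg\phi^{j,n}_{j'}>T(\rho_j)\qquad(j\in P).
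\end{equation}
Pass to a subsequence on which $g^{j,n}\to g^j$ weakly$^*$ for each $j$. Let $\phi^j$ be the adjoint state of $g^j$ for $(F',w^\infty)$. The matrices $(I-A(w^n))^{-1}$ converge to $(I-A(w^\infty))^{-1}$ in the norm of $\Ms$. Hence $\phi^{j,n}\to\phi^j$ as distributions, and \eqref{diag} passes to the limit.

The weights $w^\infty$ vanish on the new edges that leave $V_F\cup U$. By \eqref{adjoint}, the restriction of $\phi^j$ to $V_F$ is therefore the adjoint state, for $(F,w)$, of the restriction of $g^j$. By \eqref{dual}, the latter annihilates $\Rc_\emptyset(F,w)$. As $w$ is regular, $\phi^j_i$ has compact support for $i\in V_F$.

At a ray vertex $x$ of $F'$, with outgoing ray edge $e$, equation \eqref{adjoint} reads
\[
\phi^j_x=g^j_x+\mu_e*\phi^j_{e^+}.
\]
Here $\deg g^j_x\le T_x=T_e$, since $e$ is critical. If $\phi^j_{e^+}$ is nonzero and has compact support, its degree is positive by (M2). Then (M1) gives $\deg\phi^j_x=T_e+\deg\phi^j_{e^+}$. By induction along $\rho_i$, for every $i\in P$,
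\begin{equation}\label{up}
\phi^j_i\ne0\quad\Longrightarrow\quad\deg\phi^j_{i'}>T(\rho_i).
\end{equation}

For $i\ne j$ we know that $\phi^j_{i'}=0$, so $\phi^j_i=0$. If $\phi^j_j$ vanished as well, the restriction of $g^j$ to $\Y_F$ would annihilate $\Rc_P(F,w)$. It has norm at most one and $\langle g^j,f\rangle\ge\eps$, so this would contradict \eqref{hyp}. Thus $\phi^j_j\neq0$, and \eqref{long} follows from \eqref{up} and (M3).

\emph{Step 4: the degree count.} Fix $n$ for which \eqref{long} holds, and let $\Phi$ be the matrix with rows $\phi^{j,n}$, $j\in P$. By \eqref{diag}, its submatrix with columns $\tilde P$ is diagonal. By \eqref{long} and (M1), the corresponding minor has degree greater than $\sum_jT(\rho_j)$.

Let $\ell_i:=\max\{T_e:e\in E_{F'},\ e^-=i\}$. This bounds the degrees in the column $i$ of $M$. The entries of $\Phi*M_Q(w^n)$ are the $g^{j,n}_i$, which have degree at most $T_+\le\ell_i+T_+$. Lemma \ref{degree} with $\theta=T_+$, together with \eqref{low} and $\ell_{i_0}=0$, gives
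\begin{equation}\label{count}
\sum_{j\in P}T(\rho_j)+T(\pi)<T_+\,\#P+\sum_{i\in V_{F'}}\ell_i .
\end{equation}

For $i\in V_F$ we have $\ell_i\le T_+$. A vertex $i\in V_{F'}\setminus V_F$ is the tail of at most one edge $e$ of $\pi$, of at most one edge $e'$ of the paths $\rho_j$, and of no other edge of $F'$. If both $e$ and $e'$ exist, whether or not they coincide, then
\[
\ell_i=\max(T_e,T_{e'})\le T_e+T_{e'}-T_- .
\]
Both exist at every ray vertex of $\pi$ other than $i_s$, and so at no fewer than $k-1$ vertices. Therefore
\[
\sum_{i\in V_{F'}}\ell_i\le T_+\,\#V_F+T(\pi)+\sum_{j\in P}T(\rho_j)-(k-1)T_- .
\]
Inserting this in \eqref{count}, we obtain $(k-1)T_-<T_+(\#P+\#V_F)\le2T_+\,\#V_F$. This contradicts \eqref{k}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{nec}. Assume (iii). For $\eps>0$ and for $f\in\Y$ with finitely many nonzero components, let
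\[
\mathscr O(f,\eps):=\{w\in\W:\dist(f,\Rc(w))<\eps\}.
\]
This set is open by Lemma \ref{wp}. Since $\Y$ is separable and such $f$ are dense in it, the set of controllable weights is a countable intersection of sets $\mathscr O(f,\eps)$. By Baire's theorem, it suffices to prove that each of them is dense.

Let $\bar w\in\W$, let $E_0\subset E$ be finite and let $\delta>0$. We look for $w\in\mathscr O(f,\eps)$ with
\begin{equation}\label{near}
|w_e-\bar w_e|<\delta\qquad(e\in E_0).
\end{equation}
After a small change of $\bar w$, we may assume that it is positive on only finitely many control edges. By Remark \ref{ear}, there is a block $F_0$ that contains $E_0$, the vertices where $f$ is nonzero, and all edges of positive weight $\bar w_e$ that share their tail with an edge of $E_0$. Let $F$ and $P$ be given by Proposition \ref{start}.

The inequalities \eqref{near} define a nonempty open subset of $\W(F)$, which has positive measure. So it contains a point $w$ with $\dist(f,\Rc_P(F,w))<\eps$. Apply Proposition \ref{remove} exactly $\#P$ times, with changes small enough to preserve \eqref{near}. We obtain a block $F'$ and weights $w'\in\W(F')$ that satisfy \eqref{near} and $\dist(f,\Rc_\emptyset(F',w'))<\eps$. By \eqref{extend}, every extension of $w'$ to an element of $\W$ lies in $\mathscr O(f,\eps)$.
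\end{proof}

\subsection{Consequences and examples}

\begin{corollary}\label{loss}
Let {\rm(A1)} to {\rm(A3)} be satisfied. In the definition of $\W$, replace the condition at the vertices by $\sum_{e^-=i}w_e\le1$. Then the three assertions of Theorem \ref{main} are equivalent, whether or not {\rm(R)} holds.
\end{corollary}

\begin{proof}
Attach to each vertex a new outlet, with the coefficients of one of its outgoing edges, and let it carry the missing weight. Now (R) holds, while \eqref{conv}, $\Y$, (C1) and (C2) are unchanged.
\end{proof}

The next result is Lin's theorem for infinite matrices. It describes the locally finite zero patterns on which a Kalman density condition in $\ell^1$, of the kind considered in \cite{EHR}, can hold.

\begin{corollary}\label{lin}
Fix zero patterns for a $V\times V$ matrix $W$ and a $V\times N$ matrix $B$. Suppose that each row and each column of $W$ has finitely many free entries, and that each column of $B$ has at least one. Draw an edge from $i$ to $j$ for each free entry $W_{ji}$ or $B_{ji}$, and regard all edges as critical. There is a pair of bounded operators with these patterns such that
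\begin{equation}\label{kalman}
\operatorname{span}\{W^nBx:\ n\ge0,\ x\in\C^N\}\ \text{ is dense in }\ell^1(V)
\end{equation}
if and only if {\rm(C1)} and {\rm(C2)} hold.

In that case, consider the nonnegative pairs with these patterns whose column sums are at most one for $W$ and equal to one for $B$, with the topology of entrywise convergence. Then \eqref{kalman} holds on a residual set of them. If the graph on $V$ is strongly connected and has an edge, the same is true among the pairs with $W$ column stochastic.
\end{corollary}

\begin{proof}
If (C1) fails, some coordinate vanishes on the span. If (C2) fails for $S$, some nonzero vector supported in $S$ annihilates the ranges of $W$ and $B$.

Conversely, take $c_e=1$, $q_e=0$ and $\eta_e=0$, so that $y(t)=\sum_nW^nBu(t-n)$. In the substochastic case, attach an outlet to every vertex. Theorem \ref{main} applies. Integration over $(0,1)$ maps $\Y$ continuously onto $\ell^1(V)$, and it maps $\Rc(w)$ into the span in \eqref{kalman}.
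\end{proof}

We can also say where the controls have to be placed, which is the question studied in \cite{EKNS}, and extend the count of \cite{LSB}. Put $\Gamma_0(S):=\Gamma(S)\cap V$ and
\[
\mathsf d:=\sup\{\#S-\#\Gamma_0(S):\ S\subset V\text{ finite}\}\in\{0,1,\dots,\infty\}.
\]

\begin{corollary}\label{place}
Let {\rm(A1)} to {\rm(A3)} be satisfied and let the graph on $V$ be strongly connected.
\begin{itemize}
\item[\rm(a)] If $\mathsf d<\infty$, the least number of controls with which $\mathsf{(N)}$ can be made maximally approximately controllable is $\max(1,\mathsf d)$, and each control may act on a single vertex. If $\mathsf d=\infty$, no finite number suffices.
\item[\rm(b)] There is a dense $G_\delta$ set of weights on the transport edges for which the following holds for all $v\in V$. A single control at $v$ gives maximal approximate controllability if and only if $\#\Gamma_0(S)+\mathbf 1_S(v)\ge\#S$ for every finite $S\subset V$.
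\end{itemize}
\end{corollary}

\begin{proof}
Conditions (R) and (C1) hold for every placement of the controls, and (C2) forces $N\ge\mathsf d$. If $N=\max(1,\mathsf d)$ controls act on all vertices, then (C2) holds. Choose edges $\mathsf m(j)$ as in the proof of Proposition \ref{start}. For each control, keep only the edge of the form $\mathsf m(j)$ that leaves it, or one arbitrary edge if there is none. Then (C2) still holds, which proves (a). For (b), apply Theorem \ref{main} to each $v$ and take a countable intersection.
\end{proof}

Suppose, for instance, that all $T_e$ are equal and that all in-degrees and out-degrees have one common value. Counting the edges that end in $S$ gives $\mathsf d=0$. So on the lattice $\mathbb Z^n$ and on regular trees, with edges in both directions and equal $T_e$, generic weights allow control from any one vertex.

In the following examples $c_e=1$, $q_e=0$ and $\eta_e=0$. All edges are then critical, and $y(t)=Wy(t-1)+Bu(t)$. A nonzero row $h\in\ell^\infty(V)$ with $hB=0$ and $hW=\alpha h$ satisfies $hy(t)=0$ for all $t$, and so excludes controllability.

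\begin{example}[Finite parts do not decide controllability]\label{ex1}
Take vertices $s_n,a_n,b_n$ for $n\ge0$, one control at $s_0$, outlets at $a_0$ and $b_0$, and the edges
\[
s_n\to s_{n+1},\quad s_n\to a_n,\quad s_n\to b_n,\quad a_{n+1}\to a_n,\quad b_{n+1}\to b_n .
\]
Conditions (R) and (C1) hold. The control edge and the first, fourth and fifth families give every vertex its own supplier, so (C2) holds. By Theorem \ref{main}, generic weights are controllable.

Now take any finite subnetwork whose vertex set $S$ contains $a_0$ and $b_0$. Inside it, the suppliers of $S$ are among the control and $S\setminus\{a_0,b_0\}$. So the subnetwork violates (C2) and is uncontrollable for all weights.
\end{example}

\begin{example}[Condition (R) cannot be omitted]
Take one control at $a$, no outlets, and the edges $a\to b$, $b\to a$, $b\to b$, $a\to t_1$ and $t_n\to t_{n+1}$ for $n\ge1$. Conditions (C1) and (C2) hold. Given $w\in\W$, put $\alpha:=w_{b\to b}$ and
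\[
h_a:=0,\qquad h_b:=w_{a\to t_1},\qquad h_{t_n}:=-\alpha^{n-1}w_{a\to b}.
\]
Then $h$ is bounded and nonzero, $hB=0$ and $hW=\alpha h$. So no element of $\W$ is controllable.
\end{example}

\begin{example}[Density fails in the uniform topology]
Take the $3$-regular tree with edges in both directions, and let all transport weights lie in $[0.3,0.4]$. The random walk with these transition probabilities moves away from a fixed root with probability at least $0.6$ at each step. Choose $N+1$ disjoint branches of the tree. Let $h^{(k)}_i$ be the probability that the walk started at $i$ eventually stays in the $k$-th branch.

Then $h^{(k)}W=h^{(k)}$. These rows are linearly independent, because $h^{(k)}$ tends to one far inside the $k$-th branch and to zero far inside the others. Some nonzero combination of them annihilates $B$. So no finite number of controls suffices for these weights, although one control suffices generically.
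\end{example}

\begin{remark}
We have not used the rank criterion of \cite[Theorem 4.2]{EHR}, which is not sufficient when the travel times differ. Let an edge with travel time $\tau_1$ lead into a loop with travel time $\tau_2\neq\tau_1$, with constant velocities and without absorption or delay. Inject the flux $u$ into the first edge and $-u$ into the second. In flux variables, the two Kalman vectors are $(1,-1)$ and $(0,e^{-\la\tau_1}-e^{-\la\tau_2})$. They are independent for $\operatorname{Re}\la>0$, yet the total mass remains zero.
\end{remark}

\section{Structural controllability of air traffic on infinite networks}\label{S.5}

In the Eulerian model of \cite[Section 5]{EHR}, the traffic that leaves an airway $k$ is allocated to the airways $j$ in proportions $h_{jk}$. We allow a countable set $V$ of airways and general airborne delays:
\begin{equation}\label{atfm}
\begin{cases}
\partial_tz_j=c_j\partial_xz_j+q_jz_j,\\[2pt]
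c_j(1)z_j(t,1)=\displaystyle\sum_{k\in V}h_{jk}\big[c_k(0)z_k(t,0)+L_kz_k(t+\cdot,\cdot)\big]+\sum_{l=1}^NB_{jl}u_l(t),
\end{cases}
\end{equation}
with zero initial data. The model in \cite{EHR} has finite $V$, $q_j=0$ and $\eta_k=\delta_{-r}$.

The \emph{turn graph} has the airways as vertices. It has an edge $k\to j$ for each permitted turn, an outlet at $k$ if traffic may leave the network there, and a control edge $l\to j$ if $u_l$ may act on $j$. We give each edge that leaves $k$ the coefficients of the airway $k$. The admissible allocations $(h,B)$ are then the elements of $\W$. As in \cite{EHR}, system \eqref{atfm} is called \emph{approximately controllable} if the reachable profiles $z(t,\cdot)$, $t>0$, are dense in $X:=L^p([0,1],\ell^1(V))$.

\begin{theorem}\label{air}
Suppose that the turn graph satisfies {\rm(A1)} to {\rm(A3)} and {\rm(R)}. The following assertions are equivalent.
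\begin{itemize}
\item[\rm(i)] System \eqref{atfm} is approximately controllable for some allocation in $\W$.
\item[\rm(ii)] It is approximately controllable for a residual set of allocations in $\W$.
\item[\rm(iii)] Every airway can be reached from a control, and every finite set $S$ of airways is fed directly by at least $\#S$ airways and controls.
\end{itemize}
In particular, the criterion does not depend on the velocities or on the delays.
\end{theorem}

\begin{proof}
The inflows $y_j(t):=c_j(1)z_j(t,1)$ solve \eqref{conv} on the turn graph. All its edges are critical, so (iii) is (C1) together with (C2). Moreover,
\[
z_j(t,x)=c_j(1)^{-1}e^{\xi_j(x)}\,y^t_j(\tau_j(x)).
\]
This formula defines a bounded operator from $\Y$ to $X$, by Minkowski's inequality. Its range contains every element with finitely many nonzero components, and so is dense. Hence (iii) implies (ii) by Theorem \ref{main}. Clearly (ii) implies (i).

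Assume (i). An airway that cannot be reached stays empty, so (C1) holds. If (C2) fails for $S$, the rows of $(h,B)$ indexed by $S$ are linearly dependent. Then $\sum_{j\in S}\alpha_jy_j=0$ for some nonzero vector $\alpha$ and all controls. Since $\tau_j(0)\ge T_-$, the quantity $\sum_{j\in S}\alpha_j\int_0^{T_-}y_j(t-s)\,ds$ is the value at $z(t,\cdot)$ of a nonzero bounded functional on $X$. This functional vanishes on all reachable profiles, contrary to (i).
\end{proof}

\begin{corollary}
Consider a strongly connected, locally finite network of airways whose coefficients satisfy {\rm(A1)} and {\rm(A3)}. Suppose that at each junction every incoming airway may feed every outgoing one, and that no junction has more outgoing than incoming airways. Then, for a residual set of allocation matrices $h$, system \eqref{atfm} is approximately controllable by one control acting on any single airway.
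\end{corollary}

\begin{proof}
The turn graph is locally finite and strongly connected. A finite set $S$ is fed by all airways that enter the junctions where the members of $S$ begin, and there are at least $\#S$ of these. Apply Theorem \ref{air} to each position of the control and take a countable intersection.
\end{proof}

This covers every connected, locally finite network of two-way routes with such coefficients in which all turns, including reversals, are permitted. For finite systems of ordinary differential equations on edges, the role of junctions with surplus outgoing edges was found in \cite{NV}.

\section{Conclusion}
For locally finite networks that satisfy the uniform bounds (A1) and (A3) and condition (R), accessibility and a Hall condition on the critical edges decide whether some weights, and then generic weights, give maximal approximate controllability. Velocities and delays matter only by selecting the critical edges. The result concerns free control time and Baire category in the product topology. It gives no bound on the time or the cost of control. It also leaves open for which infinite graphs independent random weights are controllable almost surely.

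\section{Appendix}

\begin{proof}[Proof of Lemma \ref{hautus}]
All edges in this proof belong to $E_F$. Let $d$ be the dimension of $\W(F)$, and identify its affine hull with $\R^d\subset\C^d$. We show that the weights that are not regular lie in countably many images of holomorphic maps defined on open subsets of spaces $\C^k$ with $k<d$. For $d=0$ this means that there are no such weights.

This will prove the lemma. Indeed, let $\Theta$ be such a map. The real analytic set $\Theta^{-1}(\R^d)$ is a countable union of smooth real manifolds. At each point of one of them, the differential of $\Theta$ maps the tangent space into the intersection of $\R^d$ with a complex subspace of dimension at most $k$. So its real rank is at most $k<d$, and the image is a null set by Sard's theorem.

Suppose that $w$ is not regular. Then $h\hat M(\la)=0$ for some $\la\in\C$ and some nonzero row $h\in\C^{V_F}$. Put $h_\dagger:=0$, $h_l:=0$ for $l\in U$, and $x_e:=\hat\mu_e(\la)h_{e^+}$. The equation becomes
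\begin{equation}\label{eig}
h_i=\sum_{e^-=i}w_ex_e\qquad(i\in V_F\cup U).
\end{equation}
Call a node $i$ \emph{flat} if $x_e$ takes the same value on all edges that leave $i$, and \emph{active} otherwise. At a flat node, $h_i=x_e$ for each outgoing edge $e$. Let $D$ be the set of active nodes and let $D_1:=\{i\in D:h_i\ne0\}$.

We claim that, after normalizing $h$, the pair $(\la,h)$ belongs to one of countably many holomorphic families with at most $\#D-1$ parameters.

For $i\in V_F\setminus\{v_*\}$, let $\mathsf s(i)$ be the first edge of a shortest path in $F$ from $i$ to $\{v_*,\dagger\}$. Let $\mathsf s(v_*)$ be any edge that leaves $v_*$. If $i$ is flat and $h_i\ne0$, then
\begin{equation}\label{flat}
h_i=\hat\mu_{\mathsf s(i)}(\la)\,h_{\mathsf s(i)^+},
\end{equation}
so $h_{\mathsf s(i)^+}\neq0$, and in particular $\mathsf s(i)^+\ne\dagger$. Start at any vertex where $h\ne0$ and follow the edges $\mathsf s(\cdot)$. Either this walk meets $D_1$, or it runs forever through flat vertices where $h\neq0$. There are two cases.

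\emph{Case 1: all these walks meet $D_1$.} Then $D_1\neq\emptyset$. Once $D$ and the support of $h$ are given, \eqref{flat} expresses $h$ holomorphically in terms of $\la$ and of its values on $D_1$. We normalize one of these values to be one. Since every vertex of $F$ can be reached from a control, there is an edge $e$ with $h_{e^-}=0$ and $h_{e^+}\ne0$.

If $\hat\mu_e(\la)\ne0$, then $x_e\ne h_{e^-}$, so $e^-\in D\setminus D_1$. Counting $\la$, the number of parameters is $\#D_1\le\#D-1$. If $\hat\mu_e(\la)=0$, then $\la$ belongs to a fixed countable set, because $\mu_e\neq0$. The number of parameters is then $\#D_1-1\le\#D-1$.

\emph{Case 2: one of these walks does not meet $D_1$.} By the choice of $\mathsf s$, it returns to $v_*$ infinitely often. So $h_{v_*}\ne0$, and by \eqref{flat} the product of the $\hat\mu_e(\la)$ along the resulting cycle equals one. This product is an entire function, and it is not identically one by \eqref{half}. Thus $\la$ belongs to a fixed countable set.

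Normalize $h_{v_*}=1$. Every walk considered above meets $D_1$ or $v_*$, so \eqref{flat} determines $h$ from its values on $D_1$. The control $e_*^-$ is active, since $x_{e_*}=1$ while $h_{e_*^-}=0$. Hence the number of parameters is $\#D_1\le\#D-1$.

There are finitely many choices for $D$ and for the support of $h$, so the claim is proved.

Finally, at each active node choose two outgoing edges $e,e'$ with $x_e\ne x_{e'}$. Equation \eqref{eig} and the condition that the weights add up to one determine $w_e$ and $w_{e'}$ holomorphically in terms of $(\la,h)$ and of the other weights at that node. This leaves $d-\#D$ free weights. The total number of parameters is therefore at most $(\#D-1)+(d-\#D)=d-1$, as required.
\end{proof}

\end{document}
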